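# Sliding between two linear modes reproduces bounded rational control systems on a uniform control grid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which optimal control problems arise when a hybrid system slides on a hyperplane between two linear time-invariant modes, with controls that are piecewise constant on a uniform grid. Take any control system with a rational right-hand side, a compact control set, and trajectories in a compact set on which the denominator does not vanish. We construct two linear modes whose sliding motion reproduces prescribed polynomial outputs of that system exactly at all grid points, through a linear output. The two optimal control problems then have identical reduced functionals. The same matrices serve for every horizon and, after division by the grid step, for every step below a given bound. A converse holds, so bounded strict sliding of linear modes is characterized completely at the grid points. We also show that the modes must in general depend on the step. Finally, for a fixed number of control intervals, a jump of rank one between the modes gives only affine functionals in sliding, while rank two gives a set that is dense in $C^1$.

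## 1. Introduction

Pytlak and Suski proposed a numerical procedure for optimal control of hybrid systems with sliding modes ([1], [2], [3]). It treats the sliding motion as an index two differential-algebraic equation (DAE), integrates it by an implicit Runge–Kutta scheme, and passes the reduced gradients to an exact penalty algorithm. In [1] the controls are piecewise constant on a uniform grid. The reason given is that the Filippov coefficient $\alpha(x,u)$ depends on the control.

The procedure is designed for general nonlinear data. One may expect that much less is needed when both modes, the switching function, the cost and the terminal constraints are linear. Each mode is then solved by a matrix exponential, and each mode alone gives affine reduced functionals. This leads to our question: *which reduced functionals can the problem of [1] have when all its data are linear?*

Systems with two linear modes have been studied extensively ([4], [5], [6]). For relay feedback the sliding motion is again linear ([5]). For general pairs it is rational of low degree, and further nonlinear terms have been obtained by abandoning Filippov's convex combination ([7]). Hardness results are known for related discrete time systems ([8]). We know of no description of the control systems that sliding between two linear modes can reproduce.

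The closest results concern bilinear systems. These approximate very general input–output maps ([9], [10]), but an exact bilinear realization requires a finiteness condition ([11]). Belabbas ([12], Corollary 7.3) recently showed that a control-affine polynomial system has an exact bilinear realization, by polynomial observables containing the state coordinates, if and only if the Lie algebra of its vector fields consists of locally finite derivations. This fails already for $y'=y^2$.

We show that on the grid of [1] a single switching hyperplane removes every such obstruction, for rational systems with bounded trajectories and controls. The control may enter the given system nonlinearly. It enters our two modes linearly and through the same matrix, and $\alpha$ does not depend on it. Thus the restriction on controls that was adopted because $\alpha$ depends on $u$ also allows this dependence to be eliminated.

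Sliding supplies only one scalar nonlinear signal, so the main step is to encode all states and controls in one scalar differential equation. Without controls, the primitive element theorems of Kolchin and Pogudin ([13], [14]) give such an encoding with rational reconstruction formulas, which may have poles. Generic observability theorems ([15], [16]) give smooth formulas. We need polynomial formulas that hold everywhere and survive the jumps of the control, and Proposition 4.2 provides them. Its dimension count follows the pattern of [15] and [16]. The subsequent passage to monomials is the classical device of bilinear realization ([9]).

Section 2 describes the sliding motion and gives an example. Section 3 states the main theorem and its consequences for optimal control. Section 4 derives the scalar equation, and Section 5 constructs the linear modes. Section 6 examines the roles of the grid and of the rank of the jump.

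## 2. Sliding mode with linear modes

Let $U\subset\mathbb R^m$, $m\ge1$, be compact. For a step $h>0$ put $t_j=jh$. An *admissible control* on $[0,t_N]$ takes a constant value $u(j)\in U$ on each interval $[t_{j-1},t_j)$. We identify it with a point of $U^N$.

Consider the hybrid system

$$x'=f^1(x,u)\ \text{ if } g(x)<0,\qquad x'=f^2(x,u)\ \text{ if } g(x)>0 \tag{2.1}$$

with smooth data. A Filippov solution is an absolutely continuous function which satisfies (2.1) almost everywhere where $g\ne0$, and whose derivative lies in the segment $[f^1,f^2]$ almost everywhere where $g=0$. Put $\gamma_i=g_xf^i$. The system *slides strictly* at $(x,u)$ if

$$g(x)=0,\qquad \gamma_1(x,u)>0>\gamma_2(x,u). \tag{2.2}$$

The motion is then governed by

$$f_F=(1-\alpha)f^1+\alpha f^2=\frac{\gamma_1f^2-\gamma_2f^1}{\gamma_1-\gamma_2},\qquad \alpha=\frac{\gamma_1}{\gamma_1-\gamma_2}. \tag{2.3}$$

Equivalently, it solves the DAE $x'=f_F+g_x^Tz$, $0=g$ of [1], with $z=0$.

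A solution that slides strictly throughout is the only Filippov solution with its initial state. Indeed, suppose that another solution agrees with it up to time $t_*$. Just after $t_*$ the inequalities in (2.2) hold along the second solution, so $|g|$ cannot increase. That solution therefore stays on $g=0$ and solves the locally Lipschitz equation $x'=f_F$. Hence the two agree beyond $t_*$.

We call (2.1) a *linear pair* if

$$f^i(x,u)=A_ix+B_iu,\qquad g(x)=c^Tx. \tag{2.4}$$

**Example 2.1.** Let $U=[-1,1]$, $\omega=2\pi/h$ and $\kappa>\omega$. Consider

$$a'=\omega(u-b),\qquad b'=\omega a,\qquad s'=v\mu_0-\omega a,$$
$$\mu_0'=0,\qquad \mu_k'=kv\mu_{k-1}\ \ (k=1,2,3),\qquad y'=\tfrac25\mu_3,$$

where $v=\kappa$ for $s<0$ and $v=-\kappa$ for $s>0$. This is a linear pair in $\mathbb R^8$. Start with $\mu_0=1$ and all other states equal to zero.

An input held for a full period returns the oscillator to rest. Hence $a=u\sin\omega t$ and $b=u(1-\cos\omega t)$ on every interval. The system slides strictly with $v=\omega a=b'$, so $\mu_k=b^k$. The mean of $(1-\cos\omega t)^3$ is $5/2$, and therefore

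$$y(t_N)=h\sum_{j=1}^N u(j)^3.$$

At the grid points this linear pair reproduces $y'=u^3$.

In the example there is one control, and the state $y$ is not fed back. In general several controls and several coupled nonlinear equations must share the single signal $v$.

## 3. Optimal control problem with linear modes

The system to be reproduced is

$$y'=\frac{p(y,u)}{q(y,u)},\qquad y\in\mathbb R^d, \tag{3.1}$$

where $p$ is a polynomial vector and $q$ is a scalar polynomial. We fix a compact set $K\subset\mathbb R^d$ such that $q$ has no zero on $K\times U$. A *process in $K$* consists of an admissible control on some interval $[0,t_N]$ and a corresponding solution of (3.1) with values in $K$.

**Theorem 3.1.** *Let $\varphi:\mathbb R^d\to\mathbb R^l$ be a polynomial map and let $h_0>0$. There are a dimension $n$, matrices $A_1,A_2,B,C$, a vector $c$ with $c^TB=0$, and a polynomial map $\iota:\mathbb R^{d+1}\to\mathbb R^n$ with the following property.*

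*For every $h\in(0,h_0]$, every $N$, and every process $(y,u)$ in $K$ on $[0,t_N]$, the linear pair*

$$f^i=h^{-1}(A_ix+Bu),\qquad g=c^Tx,\qquad x(0)=\iota(y(0),h) \tag{3.2}$$

*has a unique Filippov solution on $[0,t_N]$. This solution slides strictly, with $1/4\le\alpha\le3/4$, and*

$$Cx(t_j)=\varphi(y(t_j)),\qquad j=0,\dots,N. \tag{3.3}$$

*More precisely, $Cx(t)=\varphi(y(\theta(t)))$ for an increasing homeomorphism $\theta$ of $[0,t_N]$ which fixes the grid points and may depend on the process.*

The input matrix is common to both modes and $c^TB=0$, so $\alpha$ is a function of $x$ alone.

Problem **(P)** of [1] is to minimize $\phi(x(t_f))$ over admissible controls, subject to (2.1), equations $g^1_i(x(t_f))=0$ and inequalities $g^2_j(x(t_f))\le0$. Here $t_f=Nh$. The corresponding functions of $u\in U^N$ are the reduced functionals $\bar F_0,\bar g^1_i,\bar g^2_j$.

**Corollary 3.2.** *Let $U$ be compact and convex. Consider the same problem for (3.1), with a fixed initial state and polynomial cost and terminal constraints. Assume that every admissible control generates a process in $K$.*

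*Then there is an instance of* **(P)** *with a linear pair, linear cost and linear terminal constraints, which slides strictly for every admissible control and has the same reduced functionals. With exact function values and derivatives, the exact penalty algorithm of [1] generates the same iterates for both problems.*

*Proof.* Apply Theorem 3.1 with $\varphi$ collecting the cost and the constraints. Strict sliding and the condition $q\neq0$ persist under small changes of the control values, so both sets of functionals are smooth near $U^N$. They coincide on $U^N$. Hence their derivatives at $u$ coincide in every direction belonging to $U^N-u$. The algorithm uses only the values and these derivatives. ∎

In particular, every polynomial program over $U^N$ is an instance of **(P)** with linear data. To see this, take the states $t$ and $y_{ik}$ with $y_{ik}'=t^ku_i$, $0\le k<N$. A polynomial of degree less than $N$ whose integral vanishes over each of the $N$ intervals is zero. Hence $u\mapsto(y_{ik}(t_N))$ is a linear isomorphism, and every polynomial in $u$ is a polynomial in the terminal state.

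Theorem 3.1 has a converse. Fix $h$ and a set $\mathcal D$ of admissible controls, possibly of different lengths. A system *realizes* a map $S:\mathcal D\to\mathbb R^l$ if, for some initial state and some polynomial output, the trajectories generated by $\mathcal D$ stay in one compact set $K$ and the output at the final time equals $S$. For a rational system we require $q\ne0$ on $K\times U$. For a hybrid system we require (2.2) on $K\times U$.

**Corollary 3.3.** *The following four classes realize the same maps:*

1. *linear pairs with $B_1=B_2$, $c^TB_1=0$ and a linear output;*
2. *hybrid systems (2.1) with polynomial $f^1,f^2,g$;*
3. *rational control systems;*
4. *polynomial control systems.*

The proofs of Theorem 3.1 and Corollary 3.3 are completed in Section 5.

## 4. Reduction to a scalar equation

We first normalize the step. Use $2\pi t/h$ as the new time and append $h$ to the state, with $h'=0$. This gives one rational system on $K\times[0,h_0]$ with grid step $2\pi$. A linear pair for that system takes the form (3.2) in the original time, after its matrices are multiplied by $2\pi$. It therefore suffices to treat the grid $t_j=2\pi j$.

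Next we remove the denominator. We cannot simply add $1/q$ as a state, because it jumps with the control.

**Lemma 4.1.** *There are a polynomial control system in $\mathbb R^{d+3}$ and a compact set $\tilde K$ with the following property. For every process $(y,u)$ in $K$, the solution with control $u$ and initial state $(y(0),1,1,0)$ stays in $\tilde K$. Its first $d$ components equal $y\circ\theta$, where $\theta$ is an increasing homeomorphism fixing the grid points.*

*Proof.* Put $Q=q^2$ and $\dot Q=2q_yp$. The polynomial $\dot Q$ is the derivative of $Q$ along (3.1) for constant $u$. Choose a positive integer $\omega$ with $|\dot Q|\le\omega Q$ on $K\times U$, and define

$$\Delta(t,y,u)=\cos^2\omega t+Q^2\sin^2\omega t-\omega^{-1}\dot Q\sin\omega t\cos\omega t.$$

On $K\times U$ we have $\Delta\ge\frac12(\cos^2\omega t+Q^2\sin^2\omega t)\ge\delta$ for some constant $\delta>0$. At grid points $\Delta=1$ for every $u$.

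On one control interval write

$$Q(y(\sigma),u)\cos\omega\sigma+i\sin\omega\sigma=R(\sigma)e^{i\omega T(\sigma)},$$

where $R>0$, $T$ is continuous, and $T(\sigma)=\sigma$ at the left endpoint. The left-hand side lies in the same quadrant as $e^{i\omega\sigma}$. Hence $T$ also fixes the right endpoint.

Differentiating the argument gives

$$T'=R^{-2}\big(Q-\omega^{-1}\dot Q\sin\omega\sigma\cos\omega\sigma\big).$$

We have $\cos\omega\sigma=(R/Q)\cos\omega T$ and $\sin\omega\sigma=R\sin\omega T$. Thus $R^{-2}=Q^{-2}\cos^2\omega T+\sin^2\omega T$, and

$$T'=\Delta(T,y,u)/Q>0.$$

Put $\theta=T^{-1}$, $\tilde y=y\circ\theta$ and $r=1/\Delta(t,\tilde y,u)$. Inside each interval,

$$\tilde y'=rqp,\qquad r'=-r^2(\Delta_t+rq\,\Delta_yp).$$

The function $r$ lies in $(0,1/\delta]$ and equals $1$ on both sides of each grid point. Appending $\cos\omega t$ and $\sin\omega t$ as states gives the required system. ∎

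From now on we consider a polynomial system $y'=f(y,u)$, and we again denote its dimension by $d$ and the compact set by $K$. Let $\mathcal T$ be the ring of real trigonometric polynomials, and put

$$\nu=2(d+m)+2,\qquad e_i(t)=\sin^{\nu+i}t\quad(i=1,\dots,m).$$

The function $e_i$ will carry the control component $u_i$. Let $W$ be the $\nu\times m$ matrix with entries $e_i^{(k)}$, $0\le k<\nu$. Let $\tau\in\mathcal T$ be the determinant of its first $m$ rows. This is the Wronskian of linearly independent analytic functions, so $\tau\not\equiv0$. At the grid points,

$$\tau=0,\qquad e_i^{(k)}=0\quad(0\le k\le\nu). \tag{4.1}$$

Choose an integer $M$ with $2M\ge\nu+\nu(\nu+2)\deg f$ (take $\deg f=0$ if $f=0$). Let $\rho$ be $\tau^{2M}$ divided by its mean value. On $\mathcal T[y,u]$ define the derivation

$$L=\partial_t+\rho(t)\,f(y,u)\cdot\partial_y,$$

and put

$$\hat u=\tau^{\nu+2}u,\qquad Y=(y,\hat u).$$

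For $1\le k\le\nu$, induction shows that $L^ky$ is divisible by $\tau^{2M-k+1}$ and has degree at most $k\deg f$ in $u$. By the choice of $M$ and the product rule, we obtain componentwise

$$L^ky\in\mathcal T[Y],\qquad L^k\hat u=\tau^{\nu+2-k}\tau_k\,u\qquad(0\le k\le\nu), \tag{4.2}$$

with some $\tau_k\in\mathcal T$.

**Proposition 4.2.** *There is $\eta\in\mathcal T[Y]$ such that, with*

$$w_k=L^{k-1}\Big(\eta+\sum_{i=1}^me_iu_i\Big),\qquad k=1,\dots,\nu,$$

*the ring $\mathcal T[w_1,\dots,w_\nu]$ contains $y_1,\dots,y_d$ and $L^\nu\eta$.*

We use the following standard fact. A morphism $\Phi:X\to X'$ of smooth complex affine varieties which is injective, has injective differential, and is proper in the Euclidean topology is a closed immersion. Hence every regular function on $X$ is the pull-back of a regular function on $X'$. Indeed, $\Phi$ is algebraically proper ([17], Exposé XII, Proposition 3.2) and affine, so it is finite. A finite injective morphism with injective differential is an isomorphism onto its closed image ([18], Theorem 14.9).

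*Proof.* **Step 1. Coordinates.** The control cannot be recovered from $w$ at the grid points, so we first pass to coordinates that discard it there.

With $\zeta=e^{it}$, the complexification of $\mathcal T$ is the principal ideal domain $\mathcal T_{\mathbb C}=\mathbb C[\zeta,\zeta^{-1}]$. The Smith normal form gives $W=ED$. Here $E$ is a $\nu\times m$ matrix with a left inverse over $\mathcal T_{\mathbb C}$, and $D$ is an $m\times m$ matrix with $\det D\not\equiv0$. Let $E_0$ consist of the first $m$ rows of $E$, and put $\Gamma=(\det E_0)\operatorname{adj}D$. Then $\Gamma D=\tau I$.

Let $X=\mathbb C^*\times\mathbb C^d\times\mathbb C^m$, with coordinates $(\zeta,y,\xi)$. The substitution $\xi=Du$ identifies its coordinate ring $\mathcal O(X)$ with a subring of $\mathcal T_{\mathbb C}[y,u]$. In this subring $Wu=E\xi$, and by (4.2),

$$\hat u=\tau^{\nu+1}\Gamma\xi,\qquad L^k\hat u=\tau^{\nu+1-k}\tau_k\Gamma\xi\quad(k\le\nu). \tag{4.3}$$

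By the chain rule, $L^k\eta\in\mathcal O(X)$ for all $\eta\in\mathcal T_{\mathbb C}[Y]$ and $k\le\nu$. Put

$$J\eta=(\eta,L\eta,\dots,L^{\nu-1}\eta),\qquad w_\eta=E\xi+J\eta,$$
$$\Phi_\eta=(\zeta,w_\eta):X\to\mathbb C^*\times\mathbb C^\nu.$$

We shall choose a real $\eta$ for which $\Phi_\eta$ is a closed immersion. Equations (4.2) and (4.3) give the following property.

$(*)$ On a fibre $\zeta=\zeta_0$ with $\tau(\zeta_0)\ne0$, the map $(y,\xi)\mapsto Y$ is a linear isomorphism. On a fibre with $\tau(\zeta_0)=0$, the function $J\eta$ depends on $y$ alone.

**Step 2. Choice of $\eta$.** Let $V$ be the finite-dimensional space of sums $\sum_{|j|\le\nu}\zeta^jP_j(Y)$ with polynomials $P_j$ of degree at most $2\nu$. Let $\mathcal B$ be the span of $1,\zeta,\dots,\zeta^{\nu-1}$.

Since $L\zeta^j=ij\zeta^j$, the Vandermonde determinant shows that $\beta\mapsto J\beta(\zeta_0)$ is an isomorphism $\mathcal B\to\mathbb C^\nu$. Its inverse is continuous in $\zeta_0\in\mathbb C^*$.

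Suppose that $\chi$ is a polynomial in one variable and that $\chi-\chi_0$ vanishes to order $\nu$ at $Y_i(P)$, where $\chi_0$ is a constant and $P\in X$. The chain rule then gives

$$J\big(\beta\,\chi(Y_i)\big)(P)=\chi_0\,J\beta(P). \tag{4.4}$$

Define three subsets of $V$.

- $Z_1$ consists of those $\eta$ for which $w_\eta(P)=w_\eta(P')$ for some $P,P'$ in one fibre with $Y(P)\ne Y(P')$.
- $Z_2$ consists of those $\eta$ for which $dw_\eta(P)\delta=0$ for some $P$ and some vector $\delta$ tangent to the fibre with $dY(P)\delta\ne0$.
- $Z_3$ consists of those $\eta$ for which $w_\eta(P)=0$ for some $P$.

For a fixed choice of $(P,P')$, $(P,\delta)$ or $P$, the defining condition is a system of $\nu$ affine equations in $\eta$. Its linear part is onto $\mathbb C^\nu$ in each case.

For $Z_1$, choose $i$ with $Y_i(P)\ne Y_i(P')$. Hermite interpolation gives $\chi$ of degree at most $2\nu-1$ that agrees with $1$ to order $\nu$ at the first value and with $0$ to order $\nu$ at the second. Apply (4.4) to $\beta\chi(Y_i)$, $\beta\in\mathcal B$.

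For $Z_2$, choose $i$ with $dY_i(P)\delta\ne0$ and take $\eta=\beta Y_i$. Since $\delta$ has no $\zeta$ component,

$$d(L^k\eta)\delta=\sum_{j=0}^k\binom kj(L^{k-j}\beta)\;d(L^jY_i)\delta.$$

This is a triangular function of $J\beta$ with nonzero diagonal entries $dY_i(P)\delta$.

For $Z_3$, take $\eta=\beta$.

In each case the auxiliary parameters range over a variety of dimension at most $1+2(d+m)=\nu-1$. The corresponding incidence variety therefore has dimension at most $\dim V-1$. So does the Zariski closure of its projection to $V$. The real elements of $V$ are Zariski dense, and we fix a real $\eta$ outside all three closures.

**Step 3. Injectivity.** Suppose that $\Phi_\eta(P)=\Phi_\eta(P')$. The two points lie in one fibre, and $Y(P)=Y(P')$ because $\eta\notin Z_1$. If $\tau\ne0$ on that fibre, then $P=P'$ by $(*)$. If $\tau=0$, then $y=y'$, and $(*)$ gives $J\eta(P)=J\eta(P')$. Hence $E\xi=E\xi'$, and so $\xi=\xi'$.

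Similarly, suppose that $d\Phi_\eta(P)\delta=0$. Then $\delta$ is tangent to the fibre, and $dY(P)\delta=0$ because $\eta\notin Z_2$. If $\tau\ne0$, then $\delta=0$. If $\tau=0$, the $y$ component of $\delta$ vanishes, so $d(J\eta)\delta=0$. Thus $E$ annihilates the $\xi$ component, and again $\delta=0$.

**Step 4. Properness.** Let $P_j=(\zeta_j,y_j,\xi_j)$ be a sequence for which $\Phi_\eta(P_j)$ converges, with $\zeta_j\to\zeta_*\in\mathbb C^*$. We show that $(y_j,\xi_j)$ is bounded.

Suppose first that $|Y_i(P_j)|\to\infty$ along a subsequence, for some $i$. Put

$$\chi_j(\sigma)=1-\big(1-\sigma/Y_i(P_j)\big)^\nu.$$

All coefficients of $\chi_j$ tend to zero. Choose $\beta_j\in\mathcal B$ with $J\beta_j(\zeta_j)=w_\eta(P_j)$. The sequence $\beta_j$ is bounded, so

$$\eta_j=\eta-\beta_j\chi_j(Y_i)\longrightarrow\eta\quad\text{in }V.$$

By (4.4), $w_{\eta_j}(P_j)=0$. Thus $\eta$ lies in the closure of $Z_3$, a contradiction. Therefore $Y(P_j)$ is bounded. If $\tau(\zeta_*)\ne0$, then (4.3) also bounds $\xi_j$.

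Now let $\tau(\zeta_*)=0$. By (4.2) and the chain rule, each component of $J\eta$ is a finite sum of elements of $\mathcal T_{\mathbb C}[Y]$ multiplied by products

$$L^{k_1}\hat u_{i_1}\cdots L^{k_r}\hat u_{i_r},\qquad k_1+\dots+k_r\le\nu-1,$$

where the empty product is allowed. At points with $\tau=0$, every nonempty product vanishes. Elsewhere $L^k\hat u=\tau^{-k}\tau_k\hat u$. Since $\hat u(P_j)$ is bounded, every nonempty product at $P_j$ is

$$O\big(|\tau|^{1-\nu}|\hat u|\big)=O\big(|\tau(\zeta_j)|^2|\xi_j|\big).$$

The left inverse of $E$ is bounded near $\zeta_*$, and $E\xi_j=w_\eta(P_j)-J\eta(P_j)$. Hence

$$|\xi_j|=O\big(1+|\tau(\zeta_j)|^2|\xi_j|\big).$$

As $\tau(\zeta_j)\to0$, the sequence $\xi_j$ is bounded.

**Step 5. Conclusion.** The map $\Phi_\eta$ is a closed immersion, so $\mathcal O(X)=\mathcal T_{\mathbb C}[w]$. In particular, $y_i$ and $L^\nu\eta$ are polynomials in $w$ with coefficients in $\mathcal T_{\mathbb C}$. These functions and the $w_k$ are real. Taking real parts gives coefficients in $\mathcal T$. ∎

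## 5. Constructing the linear modes

*Proof of Theorem 3.1.* By the normalization of the step and Lemma 4.1, it suffices to treat the polynomial system of Section 4. Proposition 4.2 gives polynomials $\Psi$ and $G$ in $(\cos t,\sin t,w)$ such that

$$y=\Psi(t,w),\qquad L^\nu\eta=G(t,w) \tag{5.1}$$

identically in $(t,y,u)$.

**The scalar equation.** Take a process $(y,u)$ in $K$, and put $\theta(t)=\int_0^t\rho$. The function $\rho$ is nonnegative, has isolated zeros, and has mean one. Thus $\theta$ is an increasing homeomorphism fixing the grid points. On each interval, $\tilde y=y\circ\theta$ solves $\tilde y'=\rho f(\tilde y,u)$.

Evaluate $w$ at $(t,\tilde y(t),u(t))$. Inside each interval,

$$w_k'=w_{k+1}\quad(k<\nu),\qquad w_\nu'=\psi+G(t,w),\qquad \psi=\sum_ie_i^{(\nu)}u_i. \tag{5.2}$$

By (4.1) and (4.2), the value of $w$ at a grid point does not depend on $u$. Hence $w(t)$ is continuous across the jumps of the control, and $w(0)$ is a polynomial function of $y(0)$.

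**The input signal.** For $1\le i\le m$ and $1\le k\le\nu+m$, introduce the states

$$a_{ik}'=k(u_i-b_{ik}),\qquad b_{ik}'=ka_{ik},\qquad a_{ik}(0)=b_{ik}(0)=0. \tag{5.3}$$

As in Example 2.1, $a_{ik}=u_i\sin kt$ and $b_{ik}=u_i(1-\cos kt)$ on every interval. The trigonometric polynomial $e_i^{(\nu)}$ has degree at most $\nu+m$ and vanishes at $0$. It is therefore a linear combination of the functions $\sin kt$ and $1-\cos kt$. Consequently $\psi$ is a fixed linear function of $(a,b)$.

**The monomials.** Let $\mu$ list all monomials in $(\cos t,\sin t,w)$ up to a degree large enough to express $G$ and $\varphi\circ\Psi$. Include the monomial $\mu_0=1$. If $w_k'=w_{k+1}$ for $k<\nu$ and $w_\nu'=v$, differentiation does not raise the degree of any monomial. Thus

$$\mu'=(\mathcal M_0+v\mathcal M_1)\mu \tag{5.4}$$

with constant matrices $\mathcal M_0,\mathcal M_1$.

Put $x=(\mu,a,b,s)$ with one more scalar state $s$. Along the trajectory just constructed, $\psi+G$ equals a fixed linear function $\bar v(x)$, and $\varphi\circ\Psi$ equals a fixed linear function $Cx$.

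**The two modes.** Complete (5.3) and (5.4) by

$$s'=v\mu_0-\bar v(x),\qquad s(0)=0. \tag{5.5}$$

Together these equations have the form $x'=(A+vA_*)x+Bu$. Choose $\kappa>0$ with

$$\kappa\ge2\max\big\{|\psi+L^\nu\eta|:\ t\in[0,2\pi],\ y\in K,\ u\in U\big\},$$

and define

$$A_1=A+\kappa A_*,\qquad A_2=A-\kappa A_*,\qquad c^Tx=s.$$

The control does not occur in (5.5), so $c^TB=0$. The initial state is a polynomial function of $y(0)$, which defines $\iota$.

By (5.2), our trajectory with $s\equiv0$ solves (5.3)–(5.5) with $v=\bar v(x)$, and $|\bar v|\le\kappa/2$ along it. Hence

$$\gamma_1=\kappa-\bar v>0,\qquad \gamma_2=-\kappa-\bar v<0,\qquad \alpha=\frac{\kappa-\bar v}{2\kappa}\in\Big[\frac14,\frac34\Big].$$

Moreover, $(1-\alpha)\kappa-\alpha\kappa=\bar v$. The trajectory therefore solves $x'=f_F(x,u)$ and slides strictly. By Section 2 it is the unique Filippov solution.

Finally, (5.1) gives $Cx(t)=\varphi(y(\theta(t)))$. Composing $\theta$ with the time change of Lemma 4.1 and undoing the normalization completes the proof. ∎

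*Proof of Corollary 3.3.* Class 1 is contained in class 2. A map realized in class 2 is realized in class 3 by (2.3), with $q=\gamma_1-\gamma_2$. Lemma 4.1, after a rescaling of time, passes from class 3 to class 4.

Theorem 3.1 passes from class 4 to class 1. The trajectories constructed in its proof lie in a continuous image of a compact set of values $(t \bmod 2\pi,y,u)$. On this compact image $s=0$, $\mu_0=1$ and $|\bar v|\le\kappa/2$. Thus (2.2) holds there for every $u\in U$. ∎

## 6. The role of the grid and of the rank

The modes in (3.2) become faster as the grid is refined. The following result shows that fixed modes do not suffice, even if the input matrices differ and the initial state varies with the step in a compact set of strict sliding.

**Proposition 6.1.** *Let $U=[-1,1]$. Fix a linear pair (2.4), a row vector $C$, and a compact set $K$ such that (2.2) holds on $K\times U$. There are no sequences $h_k\downarrow0$ and $x_k\in K$ such that, for every constant control $u\in U$, the solution starting at $x_k$ satisfies*

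$$Cx(h_k)-Cx_k=h_ku^3.$$

*Proof.* Suppose that such sequences exist, and pass to a subsequence with $x_k\to x_*$. The solutions slide strictly for a time that is independent of $k$. Dividing by $h_k$ and passing to the limit gives $Cf_F(x_*,u)=u^3$. By (2.3),

$$C(\gamma_1f^2-\gamma_2f^1)(x_*,u)=u^3(\gamma_1-\gamma_2)(x_*,u),\qquad u\in[-1,1].$$

The left-hand side is a polynomial in $u$ of degree at most two. The right-hand side is a nonzero polynomial of degree at least three. This is a contradiction. ∎

Define the *rank of the jump* of a linear pair as the rank of the matrix $[A_1-A_2,\ B_1-B_2]$. In Theorem 3.1 this rank is large. If we fix $N$ and accept an arbitrarily small error, the threshold can be determined exactly. Part (a) below is the classical equivalent control formula ([5]). Part (b) is in the spirit of bilinear approximation ([10]).

**Theorem 6.2.** *Fix $h$, $N$ and a compact set $U$.*

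*(a) If the jump has rank one, then $u\mapsto Cx(t_N)$ agrees with an affine function on the set of controls for which the solution from a given initial state slides strictly throughout.*

*(b) For every $F\in C^1(\mathbb R^{mN},\mathbb R^l)$ and every $\varepsilon>0$, there are a linear pair with $B_1=B_2$ and a jump of rank two, an initial state, and a matrix $C$ with the following property. Every admissible control gives strict sliding on $[0,t_N]$, and the map $u\mapsto Cx(t_N)$ and its derivative differ from $F$ and its derivative by at most $\varepsilon$ on $U^N$.*

*Proof.* (a) The difference $f^2-f^1$ is always a multiple of a fixed vector $b$. Strict sliding requires $c^Tb\ne0$. The condition $c^Tf_F=0$ then gives

$$f_F=\Big(I-\frac{bc^T}{c^Tb}\Big)(A_1x+B_1u),$$

which is linear.

(b) Polynomials are dense in $C^1$ on a cube containing $U^N$. Each monomial is a $C^1$ limit of difference quotients of $e^{\langle\lambda,u\rangle}$ with respect to $\lambda$. We may therefore assume that

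$$F(u)=\sum_{r=1}^RF_r\,e^{\langle\lambda_r,u\rangle},\qquad F_r\in\mathbb R^l.$$

Choose distinct times $\bar t_r\in(t_{N-1},t_N)$. For polynomials $S_i$ with $S_i(0)=S_i'(0)=0$, put

$$\Lambda(t,u)=\sum_{i=1}^m\int_0^tS_i'(t-\sigma)u_i(\sigma)\,d\sigma.$$

The coefficient of $u_i(j)$ in $\Lambda(\bar t_r,u)$ is $S_i(\bar t_r-t_{j-1})-S_i(\bar t_r-t_j)$ for $j<N$. For $j=N$ it is $S_i(\bar t_r-t_{N-1})$. The numbers $\bar t_r-t_{j-1}$ are positive and pairwise distinct. By interpolation, we can choose the $S_i$ so that

$$\Lambda(\bar t_r,u)=\langle\lambda_r,u\rangle\qquad\text{for all } r \text{ and } u.$$

The signal $\psi=\partial_t\Lambda$ is a sum of convolutions of the $u_i$ with polynomials. It is therefore a linear function of the states of finitely many chains of integrators driven by $u$. Add the states

$$\mu_0'=0,\qquad \mu_1'=v\mu_1,\qquad s'=v\mu_0-\psi,$$

with $\mu_0(0)=\mu_1(0)=1$ and $s(0)=0$. Let $v=\kappa$ for $s<0$ and $v=-\kappa$ for $s>0$, where $\kappa>\max|\psi|$ over $[0,t_N]\times U^N$. The jump has rank two. The system slides strictly with $v=\psi$, so $\mu_1=e^{\Lambda}$.

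A further chain of integrators driven by $\mu_1$ does not change the jump. It provides the linear output

$$Cx(t_N)=\int_0^{t_N}P(t)\,e^{\Lambda(t,u)}\,dt$$

for any prescribed polynomial $P$ with values in $\mathbb R^l$. The function $e^\Lambda$ and its derivative in $u$ are uniformly continuous on $[0,t_N]\times U^N$. Take continuous bumps of integral one concentrated near the times $\bar t_r$, multiply them by $F_r$, and approximate their sum uniformly by $P$. The resulting output approximates $F$ together with its derivative. ∎

## 7. Conclusions

For compact control sets and bounded trajectories that slide strictly, linear pairs have the same behaviour at the grid points as rational control systems without poles on their compact state sets. Linearity of all data in problem **(P)** therefore does not restrict its reduced functionals beyond what holds for polynomial data in strict sliding. The dependence of $\alpha$ on the control can also be removed, at the cost of additional states and modes tuned to the grid.

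These statements concern exact solutions. The Runge–Kutta discretizations of the two equivalent problems need not coincide. We give no estimate of the dimension $n$, and the construction is not intended as a computational method. It remains open whether the exact realization in Theorem 3.1 is possible with a jump of bounded rank.
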